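# Optimal computation of resolvents of maximal monotone operators in finite-dimensional ℓ_p spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Splitting algorithms in a Banach space use the resolvent generated by the duality mapping, whereas the resolvents available in practice are usually generated by inner products. We determine how many resolvents of the second kind are needed to compute one of the first kind in $\ell_p^m$, for fixed $1<p<\infty$, $p\ne2$. Let $\nu=|1/2-1/p|$ and $\alpha=\nu/(1+\nu)<1/3$. An adaptive deterministic algorithm computes the resolvent of an arbitrary maximal monotone operator with relative error $2^{-L}$ from $O_p(L+m^\alpha L^{1-\alpha})$ diagonally weighted Euclidean resolvents. Each of these may have a constant relative residual. For $3\le L\le m$ this order is optimal over the class of all maximal monotone operators, even for randomized methods that choose arbitrary inner products and receive exact answers. Only resolvent calls are counted.

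**Keywords**

Maximal monotone operator, resolvent, duality mapping, generalized projection, iterative reweighting, oracle complexity, randomized lower bound

## 1. Introduction

Let $E$ be a smooth, strictly convex and reflexive real Banach space with normalized duality mapping $J$. We consider the inclusion

$$\text{find } z\in E:\quad 0\in Jz+Az, \tag{1}$$

where $A:E\to2^{E^*}$ is maximal monotone. If $A$ is replaced by $\lambda A-Jx$, the solution becomes the resolvent $J_\lambda^Ax=(J+\lambda A)^{-1}Jx$. For a normal cone this is Alber's generalized projection [1].

Problem (1) is the backward step of splitting methods in Banach spaces, such as those of Iiduka and Takahashi [2] and Shehu [3]. Denysov and Semenov [4] proposed an adaptive Banach space version of the Malitsky–Tam method [5] for $0\in(A+B)x$:

$$x_{n+1}=J^A_{\lambda_n}\circ J^{-1}\big(Jx_n-\lambda_nBx_n-\lambda_{n-1}(Bx_n-Bx_{n-1})\big). \tag{2}$$

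They point out that the use of such schemes depends on finding fast and robust ways to evaluate $J_\lambda^A$ for general operators.

After discretization, the operation that is typically available is the *Hilbert resolvent*

$$w\mapsto(W+A)^{-1}w, \tag{3}$$

where $W$ is a positive definite matrix. For linear $A$ it is a linear system. For a normal cone it is a weighted Euclidean projection. The natural question is how many operations (3) are needed to solve (1).

Let $E=\ell_p^m$ and put

$$\nu=\Big|\frac12-\frac1p\Big|,\qquad \alpha=\frac{\nu}{1+\nu}=\begin{cases}\dfrac{p-2}{3p-2},&p>2,\\[2mm] \dfrac{2-p}{2+p},&p<2.\end{cases}$$

The best studied case is the normal cone of an affine subspace, where (1) is $\ell_p$ regression and (3) is weighted least squares. Bubeck, Cohen, Lee and Li [6] used $m^\nu$ solves, up to logarithms. Building on width reduction [7], Adil, Kyng, Peng and Sachdeva [8] obtained

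$$O\big(p^2m^\alpha\log(m/\varepsilon)\big)$$

solves for relative error $\varepsilon$ in the objective, $p>2$. Jambulapati, Liu and Sidford [9] replaced $m$ by the dimension of the subspace, up to logarithms. Ene, Nguyen and Vladu [10] reached the exponent $\alpha$ with a simpler reweighting scheme. Related iterations for the $p$-Laplacian are studied in [11, 12].

These analyses rely on an objective function or an energy, which a general monotone operator does not have. For such operators one can regularize $J$ and apply Douglas–Rachford splitting [13] in a fixed inner product. The usual condition number estimate then gives the larger exponent $\nu$.

In this article we show that, for relative error $2^{-L}$ with $3\le L\le m$, the worst-case number of Hilbert resolvents over all maximal monotone operators is

$$\Theta_p\big(m^\alpha L^{1-\alpha}\big).$$

The upper bound (Theorem 1) is deterministic and uses diagonal matrices and inexact answers. The lower bound (Theorem 2) allows randomization, arbitrary matrices and exact answers. We know of no published upper bound with exponent $\alpha$ for general monotone operators, and of no published matching lower bound.

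Section 2 introduces the model and a computable gap function. Section 3 describes the algorithm, and Section 4 estimates its cost. Section 5 proves the lower bound. Section 6 gives applications.

## 2. Preliminaries

Fix $1<p<\infty$, $p\ne2$, and let $q=p/(p-1)$. The symbols $\lesssim$ and $\asymp$ hide positive constants that depend only on $p$. We write $|\cdot|$ for the Euclidean norm and $|x|_W^2=\langle Wx,x\rangle$. In $\ell_p^m$,

$$Jx=\|x\|_p^{2-p}J_px,\qquad (J_px)_i=|x_i|^{p-2}x_i .$$

We use the following standard facts [14, 15]. A monotone operator $A$ on $\mathbb R^m$ is maximal if $W+A$ is onto for some symmetric positive definite $W$. If $A$ is maximal monotone, then (3) is single-valued and everywhere defined for every positive definite $W$, symmetric or not. Also, (1) has a unique solution $z$. Put

$$z^*=Jz,\qquad R=\|z\|_p=\|z^*\|_q .$$

A *method* learns about $A$ only through queries $(W,w)$, which are answered by (3). Queries may depend on earlier answers and on a random seed. All other computation is exact and is not counted.

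Let $\Gamma=\{(x,g):-g\in Ax\}$. Then $(z,z^*)\in\Gamma$, and $\langle g-g',x-x'\rangle\le0$ on $\Gamma$. Given $\hat x,\hat g$, write

$$\delta=x-\hat x,\qquad \gamma=g-\hat g .$$

The query $(W,W\hat x-\hat g)$ yields the pair $(x,g)\in\Gamma$ with $\gamma=W\delta$. For diagonal $W$, an *approximate answer at $(\hat x,\hat g)$* is any pair $(x,g)\in\Gamma$ such that

$$|\delta|_W^2+|\gamma|_{W^{-1}}^2\le4\langle\gamma,\delta\rangle. \tag{4}$$

This holds whenever $|\gamma-W\delta|_{W^{-1}}\le\frac12|\delta|_W$. It is a relative error rule of Solodov–Svaiter type [16].

A *state* is a convex combination $(\bar x,\bar g,\bar c)$ of triples $(x,g,\langle g,x\rangle)$ with $(x,g)\in\Gamma$. Put $e=\langle\bar g,\bar x\rangle-\bar c$. Average the monotonicity inequality, first over pairs of these triples and then against $(z,z^*)$. This gives

$$e\ge0,\qquad e\ge\langle\bar g-z^*,\bar x-z\rangle. \tag{5}$$

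The second inequality implies

$$\bar c+R^2\le R\,(\|\bar x\|_p+\|\bar g\|_q). \tag{6}$$

For a differentiable convex function $f$ with conjugate $f^*$, let

$$D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle,\qquad G_f(x,g)=f(x)+f^*(g)-\langle g,x\rangle .$$

The *gap* of a state is

$$\mathcal E_f=f(\bar x)+f^*(\bar g)-\bar c=G_f(\bar x,\bar g)+e\ge0 .$$

**Remark 1.** Averaging graph points in this way is the transportation formula of [17]. Functions like $\mathcal E_f$ appear in the existence proof for (1) by Simons and Zălinescu [18]. Here the gap replaces the missing objective function.

Until the end of Section 4 we assume $p>2$, unless stated otherwise. Put $\kappa=8^{-p}/p$. For $\rho,\tau>0$, a *kernel of type $(\rho,\tau)$* is a function

$$f(x)=F(x)+\tfrac12\tau^{p-2}|x-v|^2,\qquad F(x)=\int_0^{\|x\|_p}\chi(s)^{2-p}s^{p-1}\,ds .$$

Here $v\in\mathbb R^m$, and $\chi(s)$ is the point nearest to $s$ in an interval $[\rho_1,\rho]$ with $\kappa\rho/2\le\rho_1\le\rho$. Thus $\nabla F(x)=Jx$ when $\rho_1\le\|x\|_p\le\rho$. Kernels are strongly convex, so $\nabla f^*=(\nabla f)^{-1}$.

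We associate with the type $(\rho,\tau)$ the even convex functions

$$\Phi_a(h)=\sum_i\big(\tau^{p-2}+|a_i/\rho|^{p-2}+|h_i/\rho|^{p-2}\big)h_i^2 .$$

The next lemma is a version of the estimates for shifted N-functions [19]; compare also [8, Lemma 2.5].

**Lemma 1.** For every kernel $f$ and all $a,h\in\mathbb R^m$,

$$D_f(a+h,a)\asymp\Phi_a(h),\qquad G_f(a,\nabla f(a)+h)\asymp\Phi_a^*(h). \tag{7}$$

For $0\le\theta\le1$,

$$\theta^p\Phi_a(h)\le\Phi_a(\theta h)\le\theta^2\Phi_a(h),\qquad \theta^2\Phi_a^*(h)\le\Phi_a^*(\theta h)\le\theta^q\Phi_a^*(h). \tag{8}$$

Moreover, $\Phi_a(h+h')\lesssim\Phi_a(h)+\Phi_a(h')$, and the same holds for $\Phi_a^*$.

*Proof.* The first part of (8) is immediate. The second follows by rescaling the variable in the supremum that defines $\Phi_a^*(\theta h)$, by $\theta$ and by $\theta^{q-1}$ respectively. Convexity and (8) give the last assertion.

The map $\nabla F(x)=\chi(\|x\|_p)^{2-p}J_px$ is locally Lipschitz. Along $x=a+sh$ we have, for almost every $s$,

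$$\frac d{ds}\langle\nabla F(x),h\rangle=\chi(\|x\|_p)^{2-p}\Big[(p-1)\sum_i|x_i|^{p-2}h_i^2-\iota\,(p-2)\frac{\langle J_px,h\rangle^2}{\|x\|_p^p}\Big]$$

with some $\iota\in[0,1]$. By the Cauchy–Schwarz inequality, the bracket lies between $1$ and $p-1$ times $\sum_i|x_i|^{p-2}h_i^2$. By homogeneity and compactness,

$$\int_0^1(1-s)|a_i+sh_i|^{p-2}ds\asymp|a_i|^{p-2}+|h_i|^{p-2}.$$

Since $\chi\asymp\rho$, Taylor's formula gives the first relation in (7). The function $G_f(a,\nabla f(a)+\cdot)$ is the conjugate of $D_f(a+\cdot,a)$, so the second relation follows from the first and (8). ∎

## 3. Algorithm

The inner algorithm reduces the gap for a fixed kernel. It queries the operator at the pair $(\nabla f^*(\bar g),\nabla f(\bar x))$ and moves the state toward the answer.

**Algorithm 1.**

Take a state and a kernel $f$ of type $(\rho,\tau)$.

1. If $\mathcal E_f\le\rho^2\tau^p$, stop. Otherwise set
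$$N=\Big(\frac{\mathcal E_f}{\rho^2\tau^p}\Big)^{\alpha},\qquad \hat x=\nabla f^*(\bar g),\qquad \hat g=\nabla f(\bar x).$$
2. Obtain an approximate answer $(x,g)$ at $(\hat x,\hat g)$, using the diagonal matrix with entries
$$W_{ii}=N\big(\tau^{p-2}+|\hat x_i/\rho|^{p-2}\big)+N^{-1}\big|(\bar x_i-\hat x_i)/\rho\big|^{p-2}.$$
3. Replace the state by a minimizer of $\mathcal E_f$ on the segment joining it to $(x,g,\langle g,x\rangle)$. Go to 1.

The outer algorithm first finds $R$ up to a constant factor and then removes the regularization. Each run of Algorithm 1 starts from the current state. The constants $\Lambda>0$ and $k_p\in\mathbb N$ depend only on $p$ and are fixed in the proof of Theorem 1.

**Algorithm 2.**

Take $L\ge1$ and put $\tau_k=2^{-k}(\kappa/(8m))^{1/p}$.

1. Obtain an approximate answer $(x,g)$ at $(0,0)$ with $W=I$. Take the state $(x,g,\langle g,x\rangle)$ and set $\rho=\|x\|_p+\|g\|_q$. If $\rho=0$, return $(0,0)$.
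2. Run Algorithm 1 with $\rho_1=\rho$, $\tau=\tau_0$, $v=0$. If $\|\bar x\|_p+\|\bar g\|_q\le\rho/4$, halve $\rho$ and repeat this step.
3. Set $v_0=0$. For $k=0,\dots,\lceil L\rceil+k_p$, run Algorithm 1 with $\rho_1=\kappa\rho/2$, $\tau=\tau_k$, $v=v_k$. After each run, form $v_{k+1}$ from $\bar x$ by replacing all entries of modulus at most $\Lambda\rho\tau_k$ by zero.
4. Return $(\bar x,\bar g)$.

No Lipschitz constant, starting point or bound on the solution is required.

## 4. Proof of convergence

Replacing $\Gamma$ by $\rho^{-1}\Gamma$ divides all vectors by $\rho$ and all gaps by $\rho^2$, and leaves $W$ unchanged. We may therefore take $\rho=1$ in any estimate that concerns a single value of $\rho$.

The key estimate does not involve the dimension.

**Lemma 2.** Started with gap $\mathcal E_f$, Algorithm 1 stops after $\lesssim(\mathcal E_f/(\rho^2\tau^p))^\alpha$ queries.

*Proof.* Let $\rho=1$. Consider one pass, with gap $\mathcal E$ and $N>1$. Put

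$$S=\langle\hat g-\bar g,\bar x-\hat x\rangle=G_f(\bar x,\bar g)+G_f(\hat x,\hat g),\qquad Q=S+e+\langle\gamma,\delta\rangle .$$

By (4) and (5), $Q\ge\mathcal E$, $Q\geq S$ and $|\delta|_W^2+|\gamma|^2_{W^{-1}}\le4Q$. Let $\mathcal E(\theta)$ be the gap at the point of the segment with parameter $\theta\in[0,1]$. Expanding $f$ at $\bar x$ and $f^*$ at $\bar g$ gives the identity

$$\mathcal E(\theta)=\mathcal E-\theta Q+D_f\big(\bar x+\theta(x-\bar x),\bar x\big)+G_f\big(\hat x,\bar g+\theta(g-\bar g)\big). \tag{9}$$

Put $d=\hat x-\bar x$. Since $D_f(\hat x,\bar x)=G_f(\hat x,\hat g)\le S$, relation (7) gives

$$\|d\|_p^p\le\Phi_{\bar x}(d)\lesssim S,\qquad \Phi^*_{\hat x}(\hat g-\bar g)\lesssim S .$$

We have $x-\bar x=d+\delta$ and $\tau^{p-2}+|\bar x_i|^{p-2}\lesssim NW_{ii}$. By Lemma 1, the first remainder in (9) is

$$\lesssim\theta^2S+N\theta^2|\delta|_W^2+\|\theta\delta\|_p^p .$$

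For the second remainder put $\mu_i=\tau^{p-2}+|\hat x_i|^{p-2}$ and $y=W^{-1}\gamma$. Then

$$g-\bar g=(\hat g-\bar g)+\gamma'+\gamma'',\qquad \gamma_i'=N\mu_iy_i,\qquad\gamma_i''=N^{-1}|d_i|^{p-2}y_i .$$

The function $\Phi^*_{\hat x}(h)$ is bounded both by $\sum_i h_i^2/\mu_i$ and by $\|h\|_q^q$. Hence

$$\Phi^*_{\hat x}(\theta\gamma')\le\theta^2N^2\sum_i\mu_iy_i^2\le N\theta^2|\gamma|^2_{W^{-1}} .$$

Using $s^q\le1+s^2$ for $s\ge0$, we also get

$$\Phi^*_{\hat x}(\theta\gamma'')\le\theta^q\sum_{d_i\ne0}|d_i|^p\Big|\frac{y_i}{Nd_i}\Big|^q\le\theta^q\big(\|d\|_p^p+|\gamma|^2_{W^{-1}}\big).$$

Finally, $\Phi^*_{\hat x}(\theta(\hat g-\bar g))\lesssim\theta^qS$ by (8). Altogether, for some $C=C(p)$,

$$\mathcal E(\theta)\le\mathcal E-\theta Q+C(\theta^q+N\theta^2)Q+C\|\theta\delta\|_p^p .$$

Take $\theta=b\,\mathcal E/(NQ)\le b/N$ with $0<b<1$. Since $W\succeq N\tau^{p-2}I$,

$$\|\theta\delta\|_p^p\le|\theta\delta|^p\le\Big(\frac{4b^2\mathcal E}{N^3\tau^{p-2}}\Big)^{p/2}=(2b)^p\,\frac{\mathcal E}{N}.$$

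The last equality uses $\mathcal E=\tau^pN^{(3p-2)/(p-2)}$, and this is what determines the exponent $\alpha$. Therefore

$$\mathcal E(\theta)\le\mathcal E-\big(b-Cb^q-Cb^2-C(2b)^p\big)\frac{\mathcal E}{N}.$$

For small $b=b(p)$ the bracket is at least $b/2$. The next value of $N$ is then at most $N(1-b/(2N))^\alpha\le N-\alpha b/2$. The algorithm stops as soon as this value is at most $1$. ∎

The next lemma bounds the error and the effect of changing the kernel.

**Lemma 3.** For every state and every kernel $f$,

$$\Phi_z(\bar x-z)+\Phi_z^*(\bar g-z^*)\lesssim\mathcal E_f+G_f(z,z^*). \tag{10}$$

If $\tilde f$ is a kernel whose parameters $\rho,\tau$ are within a factor $2$ of those of $f$, then

$$\mathcal E_{\tilde f}\lesssim\mathcal E_f+G_f(z,z^*)+G_{\tilde f}(z,z^*). \tag{11}$$

*Proof.* Put $h=\bar x-z$, $u=\bar g-\nabla f(z)$ and $u_0=z^*-\nabla f(z)$. Direct expansion gives

$$\mathcal E_f=D_f(\bar x,z)+G_f(z,\bar g)-\langle u,h\rangle+e. \tag{12}$$

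By (7),

$$D_f(\bar x,z)\asymp\Phi_z(h),\qquad G_f(z,\bar g)\asymp\Phi_z^*(u),\qquad G_f(z,z^*)\asymp\Phi_z^*(u_0).$$

By (5), Young's inequality and (8), for $0<\theta\le1$,

$$e-\langle u,h\rangle\ge-\langle u_0,h\rangle\ge-\theta^2\Phi_z(h)-\theta^{-2}\Phi_z^*(u_0).$$

For small $\theta$ this gives $\Phi_z(h)+\Phi_z^*(u)\lesssim\mathcal E_f+G_f(z,z^*)$. Since $\bar g-z^*=u-u_0$, inequality (10) follows.

Now write (12) for $\tilde f$, with its functions $\tilde\Phi$. Young's inequality yields

$$\mathcal E_{\tilde f}\lesssim\tilde\Phi_z(h)+\tilde\Phi_z^*(\bar g-z^*)+G_{\tilde f}(z,z^*)+e .$$

Here $\tilde\Phi_z\asymp\Phi_z$, and hence $\tilde\Phi_z^*\asymp\Phi_z^*$ by (8). Also $e\le\mathcal E_f$. So (10) implies (11). ∎

**Theorem 1.** Let $1<p<\infty$, $p\ne2$, and $L\ge1$. There is a deterministic method that, for every maximal monotone operator $A$ on $\mathbb R^m$, returns $(\bar x,\bar g)$ with

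$$\|\bar x-z\|_p+\|\bar g-Jz\|_q\le2^{-L}\|z\|_p$$

after at most $C_p(L+m^\alpha L^{1-\alpha})$ queries. Its matrices $W$ are diagonal, and its answers need only be pairs in $\Gamma$ that satisfy (4). For $p>2$ the method is Algorithm 2.

*Proof.* First let $p>2$. We follow the steps of Algorithm 2.

*Step 1.* By (4), $\bar c\ge0$ and $\rho^2\le2m(|x|^2+|g|^2)\le8m\bar c$. Together with (6), this gives

$$R\le\rho\le8mR .$$

Thus $\rho=0$ exactly when $z=0$. Assume from now on that $z\ne0$.

*Step 2.* We show that $R\le\rho$ is preserved, and that $R\ge\kappa\rho/2$ when the step ends. Take $\rho=1$. Since $m\tau_0^p\le1$, Hölder's inequality gives $\tau_0^{p-2}|x|^2\le\|x\|_p^2$. Hence

$$\tfrac1p\|x\|_p^p\le f(x)\le\tfrac1p\|x\|_p^p+\tfrac12\|x\|_p^2,\qquad0\le f^*(g)\le\|g\|_q^q. \tag{13}$$

Let $s=\|\bar x\|_p+\|\bar g\|_q$ after a run. Then $\mathcal E_f\le\kappa/8$, and (6) gives

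$$f(\bar x)+f^*(\bar g)+R^2\le\kappa/8+Rs .$$

If $s\le1/4$, this forces $R\le1/2$, so halving preserves $R\le\rho$.

Suppose that $s>1/4$. If $\|\bar x\|_p\ge s/2$, then $f(\bar x)\ge\kappa s$ by (13). Otherwise $\|\bar g\|_q\ge s/2$, and testing $f^*(\bar g)$ on a vector of norm $1/16$ gives $f^*(\bar g)\ge s/32-1/256\ge\kappa s$. In both cases $\kappa s\le\kappa/8+Rs$, so $R\ge\kappa/2$.

It follows that there are at most $\log_2(8m)$ halvings. By (13), the first run starts with gap at most $2\rho^2$, so it costs $\lesssim m^\alpha$ queries. Also by (13), $G_f(z,z^*)\le2\rho^2(R/\rho)^q$. By (11) and Lemma 2, each later run costs $\lesssim1+m^\alpha(R/\rho)^{q\alpha}$. Summing the geometric series, the whole step costs $\lesssim\log(8m)+m^\alpha\lesssim m^\alpha$.

*Step 3.* Now $\rho$ is fixed, and we take $\rho=1$. Since $\kappa/2\le R\le1$, we have $\nabla F(z)=z^*$. Let $f_k$ be the kernel of run $k$, and put

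$$n_k=1+|z-v_k|^2/\tau_k^2 .$$

From $f_k^*\le F^*$ we get $G_{f_k}(z,z^*)\le\frac12\tau_k^{p-2}|z-v_k|^2\le\tau_k^pn_k$. By (10), after run $k$ the error $h=\bar x-z$ satisfies

$$\Phi_z(h)+\Phi_z^*(\bar g-z^*)\le C_1\tau_k^pn_k, \tag{14}$$

where $C_1=C_1(p)$ does not depend on $\Lambda$.

If $|\bar x_i|>\Lambda\tau_k$ or $|z_i|>2\Lambda\tau_k$, then

$$|z_i-v_{k+1,i}|\le2|h_i|\qquad\text{and}\qquad\max(|z_i|,|h_i|)\ge\Lambda\tau_k/2 .$$

For every other $i$ we have $v_{k+1,i}=0$ and $|z_i|\le2\Lambda\tau_k$. Thus (14) gives

$$n_{k+1}\le1+16C_1(\Lambda/2)^{2-p}n_k+4\beta_k,\qquad \beta_k=\tau_k^{-2}\sum_{|z_i|\le2\Lambda\tau_k}z_i^2 .$$

Fix $\Lambda$ so that the coefficient of $n_k$ is at most $1/2$. Each coordinate contributes to $\sum_k\beta_k$ a geometric series with terms at most $4\Lambda^2$. Hence $\sum_k\beta_k\lesssim m$. Also $n_0\le1+m^{1-2/p}\tau_0^{-2}\lesssim m$. With $\bar k=\lceil L\rceil+k_p$ we obtain

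$$n_k\lesssim m,\qquad\sum_{k\le\bar k}n_k\lesssim m+\bar k .$$

By (11) and Lemma 2, run $0$ costs $\lesssim m^\alpha$ and run $k\ge1$ costs $\lesssim(n_{k-1}+n_k)^\alpha$. By concavity, the total is $\lesssim\bar k^{1-\alpha}(m+\bar k)^\alpha$.

It remains to check the accuracy. The right side of (14) is $\lesssim2^{-kp}$, and $\|h\|_p^p\le\Phi_z(h)$. By Hölder's inequality, $\Phi_z(y)\le3\|y\|_p^2$ for $\|y\|_p\le1$. Consequently $\Phi_z^*(u)\ge\frac1{12}\min(\|u\|_q,1)^2$. Since $R\ge\kappa/2$, a sufficiently large $k_p$ gives the required accuracy. The total cost is then $\lesssim L+m^\alpha L^{1-\alpha}$.

Finally let $p<2$. Exchanging the components of $\Gamma$ gives the set associated with the maximal monotone operator $g\mapsto-A^{-1}(-g)$. Its solution pair in $\ell_q^m$ is $(z^*,z)$. Condition (4) is preserved when $W$ is replaced by $W^{-1}$, and $p$ and $q$ have the same $\alpha$. So Algorithm 2 in $\ell_q^m$ proves the claim. ∎

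## 5. Proof of optimality

In this section $p\ne2$ is again arbitrary, and the notation is independent of Sections 3 and 4.

We hide the solution in a chain of randomly placed pieces, so that a query typically uncovers a bounded number of them. Random chains are a standard tool for first-order lower bounds [20]. The additional difficulty here is that a resolvent is implicit. The matrix $W$ feeds a newly uncovered piece back into the operator within the same query, which could uncover the whole chain at once.

We build the operator from a nonexpansive map by Minty's parametrization [15]. The map comes from the following variant of the simplex argument used for Kirszbraun-type extensions.

Let $a_t,b_t\in\mathbb R^m$ and $\rho_t,c_{ts}\in\mathbb R$ be given for $1\le s,t\le j$, with

$$c_{ts}+c_{st}=|a_t-a_s|^2-|b_t-b_s|^2-(\rho_t-\rho_s)^2. \tag{15}$$

For $\pi\in\mathbb R^j$ write $a(\pi)=\sum_t\pi_ta_t$, and define $b(\pi)$ and $\rho(\pi)$ in the same way. For $d\in\mathbb R^m$ put

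$$\lambda_t(\pi,d)=\sum_sc_{ts}\pi_s-2\langle d,a_t\rangle-2|d|\rho_t .$$

Call $(\pi,d)$ an *equilibrium of order $j$* if $\pi$ is a probability vector supported on indices that minimize $\lambda_t(\pi,d)$ over $t\le j$.

**Lemma 4.** For every continuous map $\pi\mapsto d(\pi)$ there is an equilibrium of the form $(\pi,d(\pi))$. The rule

$$T_j\big(a(\pi)+d\big)=b(\pi)\quad\text{for all equilibria }(\pi,d)\text{ of order }j$$

defines a nonexpansive map $T_j$ on all of $\mathbb R^m$.

*Proof.* The first assertion is the solvability of a continuous variational inequality on a simplex, which follows from Brouwer's theorem. Taking $d(\pi)=a-a(\pi)$ shows that the rule covers every $a\in\mathbb R^m$.

Take two equilibria $(\pi,d)$ and $(\pi',d')$, and put $\psi=\pi-\pi'$. By definition,

$$\sum_t\psi_t\big(\lambda_t(\pi,d)-\lambda_t(\pi',d')\big)\le0 .$$

Since $\sum_t\psi_t=0$, relation (15) gives $\sum_{s,t}c_{ts}\psi_t\psi_s=-|a(\psi)|^2+|b(\psi)|^2+\rho(\psi)^2$. Therefore

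$$|b(\psi)|^2\le|a(\psi)+d-d'|^2-\big(|d-d'|-|\rho(\psi)|\big)^2 .$$

Thus $T_j$ is well defined and nonexpansive. ∎

**The hard operator.** Take integers $M\ge4$ and $B\ge2$, and put

$$k=10^5,\quad n=k\lceil(32M)^{1/\nu}\rceil,\quad P=MB,\quad\eta=\frac1{4M},\quad H=M\lceil\log_2(192M^2)\rceil .$$

Assume that $2BM(n+k)\le m$. Fix $B$ disjoint blocks of $2M(n+k)$ coordinates each.

Let $\xi\in\mathbb R^{k+n}$ have $k$ entries $k^{-1/p}$ and $n$ entries $n^{-1/p}$, and let $\xi^*=J_p\xi$. Then

$$\langle\xi,\xi^*\rangle=2,\qquad|\xi||\xi^*|=(n/k)^\nu+(k/n)^\nu .$$

So the cosine $\vartheta$ of the angle between $\xi$ and $\xi^*$ satisfies $0<\vartheta\le1/(16M)$. Define

$$r=\frac1{\sqrt2}\Big(\frac\xi{|\xi|}-\frac{\xi^*}{|\xi^*|}\Big),\qquad\omega=\frac1{\sqrt2}\Big(\frac\xi{|\xi|}+\frac{\xi^*}{|\xi^*|}\Big).$$

Then $\langle r,\omega\rangle=0$, $|r|^2=1-\vartheta$ and $|\omega|^2=1+\vartheta$.

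For $t=1,\dots,P$ in turn, choose a random linear map $U_t:\mathbb R^{k+n}\to\mathbb R^m$. It sends the coordinates to uniformly chosen, distinct, still unused coordinates of block number $\lceil t/M\rceil$, with independent uniform signs. Put

$$\varepsilon_t=2^{-\lceil t/M\rceil},\qquad r_t=\varepsilon_tU_tr,\qquad\omega_t=\varepsilon_tU_t\omega,\qquad\sigma_t=\sum_{s\ge t}\varepsilon_s ,$$

and let all these quantities be zero for $t>P$. Then

$$\sigma_t\le2M\varepsilon_t,\qquad\sigma_{t+H}\le\frac{\varepsilon_t}{96M}. \tag{16}$$

For $1\le t\le P+1$ define

$$a_t=\sum_{s<t}r_s,\qquad b_t=\sum_{s\le t}\omega_s,\qquad\rho_t=\eta\sigma_t .$$

For $t>s$ let

$$c_{ts}=\tfrac14\varepsilon_s^2+12\sigma_s\sum_{s+H\le i<t}\varepsilon_i ,$$

and determine the remaining $c_{ts}$ from (15). The ranges of the $U_t$ are orthogonal, so the numbers $c_{ts}$ are not random. Lemma 4, applied to the first $j$ indices, gives maps $T_j$. For $j\le P$ the map $T_j$ depends only on $U_1,\dots,U_j$.

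Let $V$ be the diagonal matrix equal to $\varkappa\,2^{-l(1-2/p)}$ on block $l$ and to $1$ outside the blocks. The constant $\varkappa>0$ is chosen below. Define $A_j$ by

$$u\in A_jx\iff Vx-V^{-1}u=T_j(Vx+V^{-1}u).$$

Since $T_j$ is nonexpansive, $A_j$ is monotone. Since $T_j$ is defined everywhere, $V^2+A_j$ is onto. So $A_j$ is maximal monotone. Put $A=A_{P+1}$.

**Lemma 5.** For a suitable nonrandom $\varkappa$, the solution of (1) is a nonrandom positive multiple of $\sum_t\varepsilon_t^{2/p}U_t\xi$.

*Proof.* Let $t\le P$. By (15) and (16),

$$c_{t,P+1}+c_{P+1,t}\ge\varepsilon_t^2-2\vartheta\varepsilon_t\sigma_t-\eta^2\sigma_t^2\ge\tfrac12\varepsilon_t^2,$$

$$c_{P+1,t}=\tfrac14\varepsilon_t^2+12\sigma_t\sigma_{t+H}\le\tfrac12\varepsilon_t^2 .$$

Hence $c_{t,P+1}\ge0=c_{P+1,P+1}$. So the unit mass at $P+1$, together with $d=0$, is an equilibrium. This means that $T_{P+1}(\sum_tr_t)=\sum_t\omega_t$. Equivalently, $u\in Ax$ for

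$$x=\frac1{\sqrt2\,\varkappa|\xi|}\sum_t\varepsilon_t^{2/p}U_t\xi,\qquad-u=\frac\varkappa{\sqrt2\,|\xi^*|}\sum_t\varepsilon_t^{2/q}U_t\xi^* .$$

The second sum is the image of the first under $J_p$. Thus $-u$ equals $\varkappa^2Jx$ times a positive number that depends neither on $\varkappa$ nor on the $U_t$. Choose $\varkappa$ so that $-u=Jx$. ∎

**The effect of one query.** In the variables $a=Vx+V^{-1}u$ and $b=Vx-V^{-1}u$, the query equation $Wx+u=w$ becomes

$$a=Kb+y,\qquad K=(I+\tilde W)^{-1}(I-\tilde W),\qquad \tilde W=V^{-1}WV^{-1}.$$

The pair $(K,y)$ is determined by the query. The Euclidean operator norm of $K$ is at most $1$, because $\tilde W$ is positive definite.

Fix $j\le P$ and put $d_s=Kb_s+y-a_s$. By Lemma 4 there is an equilibrium $(\pi,d)$ of order $j$ with $d=\sum_s\pi_sd_s$. Select one by a rule that uses only the query and $U_1,\dots,U_j$. It represents the answer of $A_j$. Put

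$$d^\circ=d_j-K\omega_j,\qquad Y=\operatorname{span}\big(\{d^\circ\}\cup\{d_s:\ j-H<s<j,\ s\ge1\}\big).$$

The space $Y$ has dimension at most $H$ and depends only on the query and $U_1,\dots,U_{j-1}$. Let $\Pi_Y$ be the orthogonal projection onto it. Consider two conditions:

- **(I)** $|\Pi_YU_jr|\le\eta/2$ and $\langle KU_j\omega,U_jr\rangle\le1/16$.
- **(II)** $\sum_{i=j+1}^l\langle d,U_ir\rangle\le\eta|d|(l-j)$ for all $l\le P$ with $j<l<j+H$.

**Lemma 6.** If (I) and (II) hold, then $A_j,A_{j+1},\dots,A_{P+1}$ all give the same answer to the query.

*Proof.* It suffices to prove $\lambda_t\ge\lambda_j$ for all $t>j$. Then $(\pi,d)$, with $\pi$ extended by zeros, is an equilibrium of every higher order. Put $o_i=\sum_{s\le i-H}\pi_s\sigma_s\ge0$. The definitions give

$$\tfrac12(\lambda_t-\lambda_j)=\tfrac18\varepsilon_j^2\pi_j+\sum_{i=j}^{t-1}\Big[\varepsilon_i\big(\eta|d|+6o_i\big)-\langle d,r_i\rangle\Big]. \tag{17}$$

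To treat the term $i=j$, write

$$d=d'+d''+\pi_jK\omega_j,\qquad d'\in Y,\qquad d''=\sum_{s\le j-H}\pi_s(d_s-d^\circ).$$

For $s<j$ we have $|d_s-d^\circ|\le|b_{j-1}-b_s|+|a_j-a_s|\le3\sigma_s$. Hence $|d''|\le3o_j$ and $|d'|\le|d|+3o_j+2\varepsilon_j\pi_j$. By (I) and $\eta\le1/16$,

$$\langle d,r_j\rangle\le\tfrac\eta2\varepsilon_j|d'|+3\varepsilon_jo_j+\tfrac1{16}\varepsilon_j^2\pi_j\le\tfrac\eta2\varepsilon_j|d|+6\varepsilon_jo_j+\tfrac18\varepsilon_j^2\pi_j .$$

So the first term of (17) and the term $i=j$ together contribute at least $\frac\eta2\varepsilon_j|d|$.

The terms with $j<i<j+H$ have nonnegative partial sums. This follows from (II) by Abel summation, because the $\varepsilon_i$ do not increase. By (16), the terms with $i\ge j+H$ contribute at least $-\sigma_{j+H}|d|\ge-\frac\eta2\varepsilon_j|d|$. Hence (17) is nonnegative. ∎

**Lemma 7.** Suppose that the query is a function of $U_1,\dots,U_{j-1}$. Then (I) fails with probability at most $2048/k+64MH/n$, and (II) fails with probability at most $32M/n$.

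*Proof.* Every block always has at least $M(n+k)$ unused coordinates. Hence, conditionally on any initial segment of the sequence $(U_t)$, each later vector $U_ir$ has covariance at most $I/(Mn)$.

Condition on $U_1,\dots,U_{j-1}$. Then $\mathbb E|\Pi_YU_jr|^2\le H/(Mn)$. By Markov's inequality, the first part of (I) fails with probability at most $64MH/n$.

Let $U_j$ be given by signs $s_i$ and an injection $\phi$ into the $m'$ unused coordinates of its block. Then

$$\langle KU_j\omega,U_jr\rangle=\sum_iK_{\phi(i)\phi(i)}\,r(i)\omega(i)+\sum_{i\ne l}s_is_lK_{\phi(i)\phi(l)}\,r(i)\omega(l),$$

where $r(i)$ and $\omega(i)$ denote entries. The two sums are uncorrelated.

We have $\sum_ir(i)\omega(i)=0$. Also $r(i)^2\le1/k$, since each entry of $r$ is repeated at least $k$ times. The variance formula for sampling without replacement bounds the second moment of the first sum by

$$\frac{m'}{m'-1}\sum_ir(i)^2\omega(i)^2\le\frac4k .$$

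The rows of $K$ have length at most $1$, so $\mathbb EK_{\phi(i)\phi(l)}^2\le1/(m'-1)$ for $i\ne l$. The second sum therefore has second moment at most $2|r|^2|\omega|^2/(m'-1)\le4/k$. By Chebyshev's inequality, the second part of (I) fails with probability at most $256\cdot8/k$.

For (II), condition on $U_1,\dots,U_j$. This fixes $d$, and we may assume $d\ne0$. Given all the positions, the variables $X_i=\langle d,U_{j+i}r\rangle/|d|$ are independent and centered. For such variables the Hájek–Rényi inequality [21] states that

$$\mathbb P\Big(\max_l\tfrac1l|X_1+\dots+X_l|\ge\eta\Big)\le\eta^{-2}\sum_ii^{-2}\,\mathbb EX_i^2 .$$

After averaging over the positions, the right side is at most $16M^2\cdot2/(Mn)=32M/n$. ∎

**Theorem 2.** Let $1<p<\infty$, $p\ne2$. There is $c_p>0$ with the following property. Let $3\le L\le m$, and let a randomized method make at most $c_pm^\alpha L^{1-\alpha}$ exact queries with arbitrary positive definite matrices. Then there is a maximal monotone operator on $\mathbb R^m$ for which its output $x$ satisfies

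$$\mathbb P\big(\|x-z\|_p\le2^{-L}\|z\|_p\big)\le\tfrac35 .$$

*Proof.* Since $\nu<1/2$, we have $MH/n\to0$ as $M\to\infty$. Fix $M_0=M_0(p)\ge4$ such that

$$2048/k+96MH/n\le1/20\qquad\text{for all }M\ge M_0. \tag{18}$$

Let $m_0$ be the block size for $M=M_0$. If $m<2m_0$, a small $c_p$ allows no queries, and the normal cones of two opposite nonzero points prove the claim. Otherwise put

$$B=\min\big(\lfloor(L+1)/2\rfloor,\lfloor m/m_0\rfloor\big)\ge2,$$

and take the largest $M\ge M_0$ with $2BM(n+k)\le m$. We have $B\gtrsim L$. Since $M(n+k)\asymp M^{1/\alpha}$, we also have $M\gtrsim(m/B)^\alpha$. Thus

$$j_0:=M(B-1)\gtrsim m^\alpha L^{1-\alpha}.$$

It suffices to treat methods with at most $j_0/4$ queries. We fix the seed and bound the success probability over the random operator $A$. Extend the method arbitrarily so that it has a next query after every finite history.

Divide $1,\dots,j_0$ into consecutive rounds of $2H$ indices, the last one possibly shorter. Call an index *active* if it is among the first $H$ of its round. At least $j_0/2$ indices are active. We simulate the method by going through them in order.

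- At an active index $j$, test (I) for the pending query. If it holds, give the method the answer of $A_j$. Otherwise leave the query pending.
- At the end of a round, test (II) for all its active indices. If any test fails, cancel the answers of this round and restore the method to its state at the start of the round.

The tests of a round involve only maps $U_i$ whose indices precede the next round. So the query pending at an active index $j$ is a function of $U_1,\dots,U_{j-1}$, and Lemma 7 applies. By Lemma 6, the answers that are not cancelled form an initial part of the true run on $A$, and also of the true run on $A_{j_0}$.

An active index fails to supply such an answer only if (I) fails there or its round is cancelled. By Lemma 7 and (18), this has probability at most $1/20$. By Markov's inequality, with probability at least $9/10$, at least half of the active indices supply an answer. On this event there are at least $j_0/4$ answers, so the method has the same output on $A$ as on $A_{j_0}$.

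The output on $A_{j_0}$ does not depend on the signs in the last block. Reversing all these signs preserves the distribution and changes $z$ to a vector $z'$ of the same norm. By Lemma 5, the last block carries more than the fraction $3\cdot4^{-B}$ of $\|z\|_p^p$. Hence

$$\|z-z'\|_p>2\,(3\cdot4^{-B})^{1/p}\|z\|_p>2\cdot2^{-L}\|z\|_p .$$

No output is accurate for both $z$ and $z'$. The success probability is therefore at most $1/2+1/10$. Averaging over the seed and choosing a worst realization of $A$ completes the proof. ∎

## 6. Application to Sobolev norms and generalized projections

Discretizations of Lebesgue and Sobolev spaces by quadrature have norms of the form $\|x\|_E=\|Gx\|_p$, where $G$ is an injective $m\times n$ matrix.

**Theorem 3.** Let $1<p<\infty$, $p\ne2$, and let $E=\mathbb R^n$ carry such a norm. Let $A$ be maximal monotone, $x\in E$, $\lambda>0$ and $L\ge1$. Then $J_\lambda^Ax$ can be computed with relative error $2^{-L}$ in $E$ from $O_p(L+m^\alpha L^{1-\alpha})$ evaluations of maps $(G^{\mathsf T}WG+A)^{-1}$ with positive diagonal $W$.

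*Proof.* The duality mapping of $E$ is $J_E=G^{\mathsf T}JG$. Put $A'=\lambda A-J_Ex$, and let $\tilde A$ be the monotone operator on $\mathbb R^m$ with graph $\{(Gy,u):G^{\mathsf T}u\in A'y\}$. Then

$$(W+\tilde A)^{-1}w=G\big(\lambda^{-1}G^{\mathsf T}WG+A\big)^{-1}\big(\lambda^{-1}(G^{\mathsf T}w+J_Ex)\big).$$

In particular, $\tilde A$ is maximal. The solution of (1) for $\tilde A$ is $GJ_\lambda^Ax$. Apply Theorem 1. Its output is a convex combination of answers, so it lies in the range of $G$. ∎

For the normal cone of a nonempty closed convex set, Theorem 3 computes the generalized projection from weighted Euclidean projections. The computed point belongs to the set, again because it is a convex combination of answers.

For $1<p<2$, the range covered by [4], Theorem 3 bounds the cost of one backward step of (2) at a prescribed relative accuracy. For example, $p=3/2$ gives $O(L+m^{1/7}L^{6/7})$ Hilbert resolvents.

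## 7. Conclusions

For fixed $p\in(1,\infty)\setminus\{2\}$ and $3\le L\le m$, computing the resolvent of a maximal monotone operator in $\ell_p^m$ to relative error $2^{-L}$ takes $\Theta_p(m^\alpha L^{1-\alpha})$ Hilbert resolvents in the worst case. Diagonal weights and rough answers achieve this order. Randomization, full matrices and exact answers do not improve it. In particular, no bound independent of the dimension holds for all maximal monotone operators.

Several questions are not settled here. The operators in Section 5 need not be subdifferentials, so Theorem 2 says nothing about randomized methods for convex minimization or regression. We have not optimized the dependence of the constants on $p$, and we do not claim optimality for $L>m$. Finally, $\alpha$ tends to $1/3$ as $p\to1$ or $p\to\infty$. It would be interesting to know whether $m^{1/3+o(1)}$ Hilbert resolvents suffice, at fixed accuracy in the gap, for every norm on $\mathbb R^m$.

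## References

[1] Y. I. Alber, Metric and generalized projection operators in Banach spaces: properties and applications, in: Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, Dekker, New York, 1996, pp. 15–50.

[2] H. Iiduka, W. Takahashi, Weak convergence of a projection algorithm for variational inequalities in a Banach space, J. Math. Anal. Appl. 339 (2008) 668–679.

[3] Y. Shehu, Convergence results of forward-backward algorithms for sum of monotone operators in Banach spaces, Results Math. 74 (2019).

[4] S. Denysov, V. Semenov, Convergence of adaptive operator extrapolation method for operator inclusions in Banach spaces, in: CMIS-2022, Zaporizhzhia, 2022.

[5] Y. Malitsky, M. K. Tam, A forward-backward splitting method for monotone inclusions without cocoercivity, SIAM J. Optim. 30 (2020) 1451–1472.

[6] S. Bubeck, M. B. Cohen, Y. T. Lee, Y. Li, An homotopy method for $\ell_p$ regression provably beyond self-concordance and in input-sparsity time, in: STOC 2018, pp. 1130–1137.

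[7] P. Christiano, J. A. Kelner, A. Mądry, D. A. Spielman, S.-H. Teng, Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs, in: STOC 2011, pp. 273–282.

[8] D. Adil, R. Kyng, R. Peng, S. Sachdeva, Fast algorithms for $\ell_p$-regression, J. ACM 71(5) (2024), Article 34. arXiv:2211.03963.

[9] A. Jambulapati, Y. P. Liu, A. Sidford, Improved iteration complexities for overconstrained $p$-norm regression, in: STOC 2022, pp. 529–542.

[10] A. Ene, T. D. Nguyen, A. Vladu, Improved $\ell_p$ regression via iteratively reweighted least squares, 2025. arXiv:2510.01729.

[11] L. Diening, M. Fornasier, R. Tomasi, M. Wank, A relaxed Kačanov iteration for the $p$-Poisson problem, Numer. Math. 145 (2020) 1–34.

[12] J. Storn, The dual IRLS scheme for (hyper-)graph $p$-Laplacians and $\ell^p$ regression with large exponents, 2026. arXiv:2603.26061.

[13] P. L. Lions, B. Mercier, Splitting algorithms for the sum of two nonlinear operators, SIAM J. Numer. Anal. 16 (1979) 964–979.

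[14] H. H. Bauschke, P. L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

[15] G. J. Minty, Monotone (nonlinear) operators in Hilbert space, Duke Math. J. 29 (1962) 341–346.

[16] M. V. Solodov, B. F. Svaiter, A hybrid projection-proximal point algorithm, J. Convex Anal. 6 (1999) 59–70.

[17] R. S. Burachik, C. A. Sagastizábal, B. F. Svaiter, ε-Enlargements of maximal monotone operators: theory and applications, in: Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, Kluwer, 1999, pp. 25–43.

[18] S. Simons, C. Zălinescu, A new proof for Rockafellar's characterization of maximal monotone operators, Proc. Amer. Math. Soc. 132 (2004) 2969–2972.

[19] L. Diening, F. Ettwein, Fractional estimates for non-differentiable elliptic systems with general growth, Forum Math. 20 (2008) 523–556.

[20] B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite objectives, in: Advances in Neural Information Processing Systems 29, 2016.

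[21] J. Hájek, A. Rényi, Generalization of an inequality of Kolmogorov, Acta Math. Acad. Sci. Hungar. 6 (1955) 281–283.
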